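# Measurement Lower Bounds for the Soma–Yoshida Relaxation of Non-convex Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Soma and Yoshida recover nearly $s$-sparse vectors of $\mathbb R^n$ in $\ell_q$ quasi-norm from $m=O(s^{2/q}\log n)$ Rademacher measurements. Their algorithm minimizes the pseudoexpectation of $\|z\|_q^q$ subject to added triangle inequalities. For each fixed $q\in\{1/2,1/4,\dots\}$, we show that the exponent $2/q$ is optimal for this relaxation. At degree $D$, and for $CD^2s^{2/q}\le n\le e^s$, its threshold is $\Theta(s^{2/q})$.

We then allow arbitrary valid inequalities that are linear in the lifted variables, are imposed in expectation, and each involve $k$ linear combinations of the measurements. If $n\ge s+CDm$, then $\Omega(k(s/k)^{2/q})$ Rademacher measurements are needed. This is tight up to logarithmic factors for $k\le s$.

For $k=1$, expander matrices have the pseudo robust null space property with constant $1/2$ and $O(s\log(n/s))$ rows. No matrix with $n\ge12Dm$ improves on this by more than an absolute constant, independent of $q$.

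## 1 Introduction

In compressed sensing, we observe $y=Ax$ for a known $A\in\mathbb R^{m\times n}$ and want to reconstruct $x$. A scheme is *stable in $\ell_q$* if its error in that quasi-norm is $O(\sigma_s(x)_q)$, where $\sigma_s(x)_q$ is the $\ell_q$ distance from $x$ to the $s$-sparse vectors. One attraction of small $q$ is that it saves measurements. Minimizing $\|z\|_q$ subject to $Az=y$ recovers all $s$-sparse vectors from $O(s+qs\log(n/s))$ Gaussian measurements [6], and this order is optimal [11]. However, the minimization is non-convex.

Soma and Yoshida [20] replaced it with the sum-of-squares (SoS) relaxation

$$(\tilde P_{q,\eta})\qquad \text{minimize }\ \widetilde{\mathbf E}\|z\|_q^q\quad\text{subject to }\ \{\|Az-y\|_2^2\le\eta^2\}\cup\mathcal P .$$

Here $\widetilde{\mathbf E}$ is a pseudoexpectation of degree $D$, and $\mathcal P$ is a system of valid constraints that the algorithm designer may choose. They proved that rounding a solution gives stable recovery whenever $A$ has the *pseudo robust null space property* (PRNSP) with respect to $\mathcal P$. With a particular system $\mathcal P'$ they obtained the following.

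**Theorem 1.1 ([20]).** *Fix $q$ of the form $2^{-i}$. For a Rademacher matrix with $m=O(s^{2/q}\log n)$ rows, with high probability every $x\in[-1,1]^n$ is recovered in polynomial time with $\ell_q$ error $O(\sigma_s(x)_q)+\epsilon$.*

Even at $q=1/2$, this asks for $s^4\log n$ measurements. One could try to improve it by raising the degree, by adding better inequalities, or by changing the matrix. We give limits on all three.

Each inequality of $\mathcal P'$ that links different coordinates uses a single linear combination of the measurements. That is why it can be separated by dynamic programming. We call a valid inequality a *cut of width $k$* if it is linear in the lifted variables and uses $k$ such combinations. As in the separation oracle of [20], cuts are imposed in expectation unless we say otherwise. Precise definitions are in Section 1.1.

Throughout, $q\in\{1/2,1/4,\dots\}$, $D\ge2/q$ and $n\ge 2s$. "With high probability" means with probability at least $0.99$.

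**Theorem 1.2 (main theorem, informal version).** *Let $A$ be a Rademacher matrix with $n\ge s+CDm$ and $m\le c_q\,k(s/k)^{2/q}$. With high probability, for every system of cuts of width $k$, the degree-$D$ relaxation fails to recover some $s$-sparse vector. Conversely, for $C\log n\le k\le s$, cuts of width $k$ succeed with $m=O_q(k(s\log n/k)^{2/q})$.*

The cuts may depend arbitrarily on $A$, and there is no bound on their number. Thus, in this range, lowering the exponent $2/q$ requires width polynomial in $s$. For the original system we determine the threshold up to a constant, in a stronger model.

**Theorem 1.3 (informal version).** *Let $CD^2s^{2/q}\le n\le e^s$. The degree-$D$ relaxation with the system $\mathcal P'$ needs $\Theta_q(s^{2/q})$ Rademacher measurements. The lower bound holds even if the cuts are imposed as polynomial constraints, together with their products.*

Both lower bounds survive the addition of the box constraint $z\in[-1,1]^n$, for signals of sufficiently small amplitude. Changing the matrix does help, but only as far as the bound for basis pursuit.

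**Theorem 1.4 (informal version).** *There are $0/1$ matrices with $O(s\log(n/s))$ rows that have the PRNSP with constant $\rho=1/2$ for a system of width one. Every real matrix with $n\ge12Dm$ that has this property at degree $D$ has $m\ge cs\log(n/s)$. Neither constant depends on $q$.*

So no choice of matrix lets the PRNSP of width one capture the saving from $s\log(n/s)$ to $s+qs\log(n/s)$.

Our lower bounds concern the program $(\tilde P_{q,\eta})$, which minimizes a pseudoexpectation. They do not cover the different hierarchy in which an upper bound on $\|z\|_q^q$ is imposed as a polynomial constraint. They are also not hardness results for the recovery problem itself (see Section 1.4).

### 1.1 Systems and Cuts

Let $a_1,\dots,a_n$ be the columns of $A$, and let $L$ be the set of multiples of some $\delta>0$ in $[-1,1]$. Besides $z$, the relaxation has *lifted variables* of two kinds:

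- $t_{j,b}$, standing for $|z(j)-b|^q$, for $j\in[n]$ and $b\in L$;
- finitely many $t_{h,\beta}$, standing for $|\langle h,Az\rangle-\beta|^q$. We call $h\in\mathbb R^m$ a *test vector*.

Inside $\widetilde{\mathbf E}$, we denote a lifted variable by the expression it stands for. A constraint is *valid* if it holds for every $z\in\mathbb R^n$ when the lifted variables take their intended values.

**Definition 1.1.** A *system of width $k$* is a finite set of constraints of the following two types.

1. *Basic constraints.* These are $t\ge0$ and $t^{2/q}=\ell(z)^2$ for each lifted variable $t=|\ell(z)|^q$, together with any valid polynomial constraints in the variables $z(j),t_{j,b}$ of a single coordinate $j$. We always include $t_{j,b}\le t_{j,b'}+|b-b'|^q$ and $|b-b'|^q\le t_{j,b}+t_{j,b'}$.
2. *Cuts.* These are valid inequalities $P\ge0$, where $P$ is affine in the lifted variables and the test vectors occurring in $P$ span a space of dimension at most $k$.

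In a *boxed system*, the constraints need only be valid for $z\in[-1,1]^n$.

We use the usual semidefinite reading of constraints. A degree-$D$ pseudoexpectation *satisfies* $\mathcal P$ if:

- it annihilates all multiples of the equations, up to degree $D$;
- it is nonnegative on every square times a product of basic inequalities, up to degree $D$;
- $\widetilde{\mathbf E}P\ge0$ for every cut $P$.

The last condition is the one checked in [20, Lemma 4.3]. The pseudoexpectation *strongly satisfies* $\mathcal P$ if cuts may also appear in the products.

The system $\mathcal P'$ has width one. Its cuts are

$$|v(i)|^q\le|\langle a_i,Av\rangle|^q+\sum_{j\ne i}|\langle a_i,a_j\rangle|^q|v(j)|^q\qquad(i\in[n],\ v=z-b,\ b\in L^n).\tag{1.1}$$

**Definition 1.2 (after [20]).** The matrix $A$ has the *$(\rho,\tau,s)$-PRNSP* with respect to $\mathcal P$ at degree $D$ if

$$\widetilde{\mathbf E}\|v_S\|_q^q\le\rho\,\widetilde{\mathbf E}\|v_{\overline S}\|_q^q+\tau\big(\widetilde{\mathbf E}\|Av\|_2^2\big)^{q/2}$$

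for all $|S|\le s$, all $v=z-b$ with $b\in L^n$, and all degree-$D$ pseudoexpectations satisfying $\mathcal P$.

### 1.2 Proof Outline

An event of probability $\theta$ on which $z$ has size $1/\theta$ changes the mean of $Az$ by a constant. Its contribution to the objective is only $\theta^{1-q}$. We show that such events suffice to enforce $Az=y$ exactly at degree $D$. The strength of the relaxation therefore comes from its cuts.

A cut imposed in expectation sees only the laws of the individual coordinates. For Theorem 1.2, we find coordinate laws with a small objective value and the following property. For every $k$-dimensional space of test vectors, they can be coupled so that all those tests agree with $y$ almost surely. Every cut of width $k$ then holds automatically.

Theorem 1.3 uses a more careful choice of the rare events. For Theorem 1.4, we extract linear estimators from the PRNSP and multiply them together.

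### 1.3 Technical Contributions

**Perturbing a distribution on a slice.** We turn a distribution on $\{\xi\in\{0,1\}^{2B}:\sum\xi_l=B\}$ into a pseudodistribution satisfying $\sum\xi_l=B+\theta$. Almost all of the mass stays at one point.

**Coupling by random walks.** Each coordinate follows a fixed Markov chain. We choose the correlations between the increments so that the tests are conserved. The coupling depends on the tests, while the coordinate laws do not.

**Counting dimensions in place of volumes.** The volume argument for $\ell_q$ minimization gives only $\Omega(qs\log(n/s))$. Products of linear forms avoid the factor $q$, because $|\cdot|^q$ is multiplicative.

### 1.4 Related work

We know of no earlier lower bound for the relaxation of [20] beyond $\Omega(s+qs\log(n/s))$, which holds for $\ell_q$ minimization itself [11]. For $q=1$, tractable certificates of the null space property are known to stop at $s=O(\sqrt m)$ [7, 16]. There is also low-degree evidence for such a barrier to certifying restricted isometry [8]. Those results concern the certification of a matrix, whereas Theorems 1.2 and 1.3 show that the decoder gives a wrong answer.

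For fixed $q$, standard estimates [12] give stable $\ell_q$ recovery from $O(s\log(n/s))$ measurements by another route. Run basis pursuit and keep the $2s$ largest entries. The $\ell_1$ distance to the best $2s$-term approximation is $O(\sigma_{2s}(x)_1)=O(s^{1-1/q}\sigma_s(x)_q)$, and Hölder's inequality on $4s$ coordinates gives the $\ell_q$ bound.

Cuts of bounded width resemble aggregation cuts in integer programming [5] and redundant checks in LP decoding [3]. Dense checks are known to be bad for LP decoding [23], while expanders are good both there [10] and for basis pursuit [4]. Our upper bound for expanders adapts the matching argument of [10].

Several of our tools come from elsewhere. The functional of Section 3 is Grigoriev's knapsack pseudoexpectation [14] when the underlying distribution is uniform. Lemma 4.5 is the Nisan–Szegedy argument for the approximate degree of OR [18], and bounds of that kind are used for SoS lower bounds on minimum knapsack [17]. Walks with correlations chosen by a semidefinite program come from Bansal's discrepancy algorithm [2]. Couplings with a constant sum are studied as joint mixability [24]. The rank argument in Section 5 is in the spirit of Alon [1].

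### 1.5 Organization

Section 2 collects tools, and Section 3 gives the slice construction. Section 4 proves the lower bounds for Rademacher matrices, and Section 5 the lower bound for arbitrary matrices. Section 6 proves the upper bounds.

## 2 Preliminaries

A Rademacher matrix has independent uniform entries in $\{\pm1/\sqrt m\}$. We write $A_U$ for the submatrix with columns in $U$, $1_S$ for the indicator vector of $S$, and $\lambda(S)=\sum_{j\in S}\lambda_j$. The letters $c,C$ denote positive constants that depend only on their subscripts, if any; $C_0,C_1,C_2$ are absolute.

**Lemma 2.1 ([19, Theorem 4.2]).** *Let $g_1,\dots,g_r$ span a Euclidean space and let $\Gamma=\sum_jg_jg_j^\top$. If $g_j^\top\Gamma^{-1}g_j<1/2$ for all $j$, then there are unit vectors $u_j\in\mathbb R^r$ with $\sum_jg_ju_j^\top=0$.*

In the language of [19], the row space of $(g_1,\dots,g_r)$ has coherence below $1/2$, so it lies in the kernel of a correlation matrix.

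**Lemma 2.2 ([21, 15]).** *For a set system of VC dimension at most $d$, a sample of size at least $Cd$ estimates the measures of all its sets to within $1/48$, with probability at least $0.999$. The sample may be i.i.d. or drawn without replacement from a finite ground set.*

As in [20], repeated use of the pseudo Cauchy–Schwarz inequality gives

$$\widetilde{\mathbf E}|\langle h,Av\rangle|^q\le\|h\|_2^q\big(\widetilde{\mathbf E}\|Av\|_2^2\big)^{q/2}.\tag{2.1}$$

We say that $\mathcal P$ has a *gap* at $x$ if some degree-$D$ pseudoexpectation satisfies $\mathcal P$ and $Az=Ax$, and has $\widetilde{\mathbf E}\|z\|_q^q\le\frac14\|x\|_q^q$. The gap is *strong* if $\mathcal P$ is strongly satisfied. Such a pseudoexpectation is feasible for $(\tilde P_{q,\eta})$ for every $\eta\ge0$.

The rounding of [20] takes $\bar z(j)$ to be a minimizer of $\widetilde{\mathbf E}t_{j,b}$ over $b\in L$.

**Lemma 2.3.** *Suppose that $\mathcal P$ has a gap at an $s$-sparse $x\ne0$. Then rounding any optimal solution of $(\tilde P_{q,\eta})$ gives $\|\bar z-x\|_q^q\ge\frac12\|x\|_q^q$. If $x\in L^n$, then the $(\rho,\tau,s)$-PRNSP also fails for all $\rho\le1$ and all $\tau$.*

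*Proof.* We have $|\bar z(j)|^q\le\widetilde{\mathbf E}t_{j,\bar z(j)}+\widetilde{\mathbf E}t_{j,0}\le2\widetilde{\mathbf E}t_{j,0}$. Hence $\|\bar z\|_q^q\le\frac12\|x\|_q^q$, and the first claim follows.

For the second, let $v=z-x$ and let $S$ be the support of $x$. Then $\widetilde{\mathbf E}\|v_S\|_q^q\ge\frac34\|x\|_q^q$, $\widetilde{\mathbf E}\|v_{\overline S}\|_q^q\le\frac14\|x\|_q^q$ and $\widetilde{\mathbf E}\|Av\|_2^2=0$. ∎

The same proof applies to strong gaps and the correspondingly strengthened program.

## 3 Enforcing the Linear Equations at Negligible Cost

Let $Z=\{\xi\in\{0,1\}^{2B}:\sum_l\xi_l=B\}$, and fix a base point $o\in Z$. We identify functions on the cube with multilinear polynomials. We write $\|f\|_\infty$ and $\|f\|_Z$ for the maximum of $|f|$ on the cube and on $Z$.

For $\theta\in(0,1]$ and a distribution $\pi$ on $Z$, define a linear functional on polynomials of degree at most $B$ by

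$$\Lambda(\xi_I)=\frac{(B+\theta)_{|I|}}{(B)_{|I|}}\,\mathbf E_\pi\xi_I .$$

Here $\xi_I=\prod_{l\in I}\xi_l$, and $(a)_r$ is the falling factorial. Put $\Sigma=\sum_l\xi_l-B-\theta$.

**Lemma 3.1.** *There is $K=K(B)$ with the following properties.*

*(a) $\Lambda(1)=1$, and $\Lambda(\Sigma f)=0$ whenever $\deg f<B$.*

*(b) $|\Lambda f-\mathbf E_\pi f|\le K\theta\|f\|_\infty$ whenever $\deg f\le B$.*

*(c) Let $B\ge3D$ and $\deg F\le D$. If $\mathbf E_\pi[Fg^2]\ge K\theta\|F\|_\infty\|g\|_Z^2$ for all $g$ of degree at most $D$, then $\Lambda(Fg^2)\ge0$ for all such $g$.*

*Proof.* On the cube,

$$\Sigma\,\xi_I=\sum_{l\notin I}\xi_{I\cup\{l\}}-(B+\theta-|I|)\xi_I.\tag{3.1}$$

On $Z$, the sum on the right equals $(B-|I|)\xi_I$. This gives (a). Part (b) holds because each ratio in the definition of $\Lambda$ is $1+O_B(\theta)$.

For (c), use (3.1) repeatedly to write $g=g'+\Sigma f$, with $g'$ homogeneous of degree $D$ and $\deg f<D$. By (a), $\Lambda(Fg^2)=\Lambda(Fg'^2)$. The inclusion matrix of $D$-subsets against $B$-subsets of $[2B]$ has rank $\binom{2B}D$ [13]. So restriction to $Z$ is injective on homogeneous polynomials of degree $D$, and $\|g'\|_\infty=O_B(\|g'\|_Z)$. Apply (b) to $Fg'^2$ and enlarge $K$. ∎

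Now let $z^0\in\mathbb R^n$, and let $w_1,\dots,w_{2B}$ have disjoint supports and satisfy $Aw_l=y-Az^0$. Set

$$z(\xi)=z^0+\theta^{-1}\sum_l(\xi_l-o_l)w_l,\qquad\text{so that}\qquad Az(\xi)-y=\theta^{-1}\Sigma\cdot(y-Az^0).\tag{3.2}$$

Define $\widetilde{\mathbf E}$ by making the substitutions

$$z\mapsto z(\xi),\qquad t_{j,b}\mapsto|z(\xi)_j-b|^q,\qquad t_{h,\beta}\mapsto|\langle h,y\rangle-\beta|^q$$

and then applying $\Lambda$.

Every variable becomes a function of at most one bit, so degrees do not increase. The equations $Az=y$ and the basic equations become multiples of $\Sigma$. Each basic inequality becomes a nonnegative function of at most one bit, which is the square of an affine function. For a boxed system, the same is true provided that every $z(\xi)$ lies in $[-1,1]^n$.

**Lemma 3.2.** *Let $B=3D$, and let $\theta$ be small enough in terms of $D$. There are $p_l\in[0,1]$ with $p_l\le C_D\theta$, depending only on $D$ and $\theta$, for which the following holds. For all $z^0,w_l$ as above, some degree-$D$ pseudoexpectation satisfies the basic constraints and $Az=y$, has $\widetilde{\mathbf E}t_{h,\beta}=|\langle h,y\rangle-\beta|^q$, and has*

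$$\widetilde{\mathbf E}t_{j,b}=(1-p_l)|z^0(j)-b|^q+p_l\big|z^0(j)+(1-2o_l)\theta^{-1}w_l(j)-b\big|^q$$

*for $j$ in the support of $w_l$. For all other $j$, it has $\widetilde{\mathbf E}t_{j,b}=|z^0(j)-b|^q$.*

*Proof.* Let $\pi$ give mass $K\theta$ to each point of $Z\setminus\{o\}$ and the remaining mass to $o$. By Lemma 3.1(c) with $F=1$, the functional $\Lambda$ is nonnegative on squares of polynomials of degree at most $D$. Take $p_l=\Lambda(\mathbf 1[\xi_l\ne o_l])$. This indicator and its complement are squares, so $p_l\in[0,1]$. Lemma 3.1(b) gives $p_l\le C_D\theta$. ∎

## 4 Lower Bounds for Rademacher Matrices

In this section $A$ is a Rademacher matrix and $S=[s]$. Let $N=C_0m$, where $C_0\ge96$ is a large integer. Column $j$ is *heavy* for a unit vector $h$ if $|\langle h,a_j\rangle|\ge1/(2\sqrt m)$. A set $U$ of $N$ columns is a *regular block* if:

- for every unit vector $h$, at least $N/6$ columns of $U$ are heavy;
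- $\sigma_{\max}(A_U)^2\le C_1N/m$, where $C_1\ge1$.

The first condition implies $\sum_{j\in U}a_ja_j^\top\succeq3I$.

**Lemma 4.1.** *If $n\ge s+2rN$, then with probability at least $0.996$ there are $r$ disjoint regular blocks outside $S$.*

*Proof.* The variable $\sqrt m\langle h,a_j\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, a column is heavy with probability at least $3/16$. The relevant sets are unions of two halfspaces, so they have VC dimension $O(m)$. Lemma 2.2 gives the first condition with probability $0.999$.

The second condition holds with probability $0.999$ by the standard norm bound [22, Theorem 4.4.5]. Now apply Markov's inequality to the number of irregular blocks among $2r$ disjoint ones. ∎

### 4.1 Cuts of width $k$

Let $\zeta$ be the first coordinate of a uniform unit vector in $\mathbb R^n$. It is symmetric, with $|\zeta|\le1$ and $\mathbf E\zeta^2=1/n$. A *walk with speed* $\sigma(\cdot)\in[0,1]$ moves from $x$ to $x+\sigma(x)\zeta$, with a fresh $\zeta$ at each step. We use two walks.

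- The *free walk* starts at $0$ and has speed $1$.
- The *damped walk* starts at $1$ and has speed $\min(x,1)$. It is a nonnegative martingale.

**Lemma 4.2.** *There is an integer $T=T(q)$ such that the position $X$ of the damped walk after $Tn$ steps satisfies $\mathbf EX^q\le1/12$.*

*Proof.* Let $a=q(1-q)/8$. For $x>0$ and $|u|\le x$, Taylor's theorem gives

$$(x+u)^q\le x^q+qx^{q-1}u-ax^{q-2}u^2 .$$

For $H\ge1$ we also have $\min(x,1)^2x^{q-2}\ge H^{-2}(x^q-H^{q-1}x)$. Indeed, the left side is at least $H^{-2}x^q$ when $x\le H$, and the right side is negative otherwise.

Let $X_t$ be the position after $t$ steps. Since $\mathbf EX_t=1$, the numbers $e_t=\mathbf EX_t^q-H^{q-1}$ satisfy $e_{t+1}\le(1-a/(nH^2))e_t$. Thus $\mathbf EX^q\le H^{q-1}+e^{-aT/H^2}$. Choose $H$ large, and then $T$. ∎

All walks below run for $Tn$ steps. The final position $W$ of the free walk is symmetric, with $|W|\le Tn$ and $\mathbf E|W|^q\le T^{q/2}$.

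**Lemma 4.3 (coupling).** *Let $V\subseteq I\subseteq[n]$, and let $g_j$, $j\in I$, be vectors in a Euclidean space. Suppose that $\Gamma=\sum_{j\in V}g_jg_j^\top$ is invertible and $g_j^\top\Gamma^{-1}g_j\le1/3$ for all $j\in I$. Then any walks $(X_j)_{j\in I}$ that have speed $1$ for $j\in V$ can be coupled so that $\sum_jX_jg_j$ stays constant.*

*Proof.* Given the current state, put $g_j'=\sigma_j(X_j)g_j$. Since $\sum_{j\in I}g_j'g_j'^\top\succeq\Gamma$, Lemma 2.1 gives unit vectors $u_j\in\mathbb R^n$ with $\sum_jg_j'u_j^\top=0$. Draw a fresh uniform unit vector $\omega$, and add $\sigma_j(X_j)\langle u_j,\omega\rangle$ to $X_j$. The sum $\sum_jX_jg_j$ is unchanged. Conditionally on the past, each $\langle u_j,\omega\rangle$ has the law of $\zeta$. ∎

**Lemma 4.4 (partition).** *Let $1\le k\le m$. There is an integer $R\ge cN/k$, depending only on $m$ and $k$, with the following property. Let $U$ be a regular block, let $E\subseteq\mathbb R^m$ be a $k$-dimensional subspace, and let $g_j=\Pi_Ea_j$ be the projected columns. Then $U$ has a partition into $R$ parts such that, for each part $V$,*

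$$\Gamma_V:=\sum_{j\in V}g_jg_j^\top\succeq\frac{3k}{m}I_E\qquad\text{and}\qquad g_j^\top\Gamma_V^{-1}g_j\le\frac13\quad(j\in V).$$

*Proof.* Call $j$ *short* if $\|g_j\|_2^2\le24C_1k/m$. Since $\sum_{j\in U}\|g_j\|_2^2\le C_1kN/m$, all but $N/24$ columns are short. Let $k_0=C_2k$ for a large integer $C_2$, and let $R=\lfloor N/(24k_0)\rfloor+1$.

We extract $R-1$ parts of size $k_0$, one at a time. At most $N/24$ columns are ever extracted. So at each stage, for every unit $h\in E$, at least $N/12$ of the remaining short columns are heavy.

For $h\in E$, heaviness depends only on $g_j$, so these sets have VC dimension $O(k)$. By Lemma 2.2, some set $V$ of $k_0$ remaining short columns has at least $k_0/24$ heavy columns for every unit $h\in E$. Then $\Gamma_V\succeq\frac{k_0}{96m}I_E$. Both conclusions hold for $V$ if $C_2\ge96\cdot72\,C_1$.

The last part consists of all the columns left over. It has at least $N/8$ heavy columns for every $h$, so $\Gamma_V\succeq3I_E$. This suffices because $\|g_j\|_2\le1$. ∎

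**Theorem 4.1 (formal version of Theorem 1.2, lower bound).** *Suppose that $n\ge s+CDm$ and $m\le c_qk(s/k)^{2/q}$. With high probability, every system of width $k$ has a gap at $\alpha1_S$ for every $\alpha>0$. On the same event, every boxed system of width $k$ has a gap at $\alpha1_S$ for $0<\alpha\le c_{q,D}\,n^{-5}$.*

*Proof.* Replacing $k$ by $\min(k,m)$ preserves the hypothesis, so assume $k\le m$. Let $B=3D$, and take disjoint regular blocks $U_0,\dots,U_{2B}$ outside $S$. Put $M=\sqrt{m/k}$ and $M'=\sqrt{2B}\,M$. We first treat $\alpha=1$, with $y=A1_S$.

*The pseudoexpectation.* Let $\chi\in\{0,1\}$ have mean $1/R$. Conditionally on $\chi$, apply Lemma 4.3 in $(\mathbb R^m)^{2B}$ to the following vectors and walks:

- for $j\in S$, the vector $(a_j,\dots,a_j)$ and a damped walk;
- for $j\in U_0$, the vector $\chi M(a_j,\dots,a_j)$ and a free walk;
- for $j\in U_l$ with $l\ge1$, the vector with $M'a_j$ in slot $l$ and zeros elsewhere, and a free walk.

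Take $V=U_1\cup\dots\cup U_{2B}$. The lemma applies because $\Gamma\succeq3M'^2I$ and every vector has norm at most $M'$.

Let $X_j$ be the final positions. Define $z^0$ to be $X_j$ on $S$ and $\chi MX_j$ on $U_0$. Define $w_l$ to be $M'X_j$ on $U_l$. All other entries are zero. Conservation in slot $l$ says that $Az^0+Aw_l=y$.

Apply Lemma 3.2 to $z^0$ and the $w_l$, and average the resulting pseudoexpectations. The average satisfies the basic constraints and $Az=y$. Since $W$ is symmetric, it has $\widetilde{\mathbf E}t_{j,b}=\int|u-b|^q\,d\mu_j(u)$ for the following laws.

| Coordinate | Law $\mu_j$ |
|---|---|
| $j\in S$ | $X$ |
| $j\in U_0$ | $MW$ with probability $1/R$, and $0$ otherwise |
| $j\in U_l$, $l\ge1$ | $M'W/\theta$ with probability $p_l$, and $0$ otherwise |
| all other $j$ | $0$ |

*The objective.* From the table,

$$\widetilde{\mathbf E}\|z\|_q^q\le\frac s{12}+Ck\Big(\frac{Tm}{k}\Big)^{q/2}+C_{q,D}\,n^{1+q/2}\theta^{1-q}.$$

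The second term is at most $s/12$ by the hypothesis on $m$. The third is at most $1/12$ for $\theta=c'_{q,D}n^{-3}$. Hence the objective is at most $s/4$.

*The cuts.* Let $P\ge0$ be a cut whose test vectors lie in a $k$-dimensional subspace $E$. We construct an actual random vector $z'$ with coordinate laws $\mu_j$ and $\Pi_EAz'=\Pi_Ey$.

Partition $U_0$ by Lemma 4.4, and choose a part $V$ uniformly at random. Apply Lemma 4.3 in $E$, with vectors $\Pi_Ea_j$ and damped walks on $S$, and vectors $M\Pi_Ea_j$ and free walks on $V$. Its hypothesis holds on $V$ by Lemma 4.4, and on $S$ because $M^2\Gamma_V\succeq3I_E$. Let $z'$ be $X_j$ on $S$, $MX_j$ on $V$, and zero on $U_0\setminus V$. Each $j\in U_0$ belongs to $V$ with probability $1/R$, so these coordinates have the required laws.

For each $l\ge1$, apply Lemma 4.3 with $I=V=U_l$ and $g_j=a_j$. This gives a vector in $\ker A_{U_l}$ whose coordinates all have the law of $W$. Multiply it by $M'/\theta$ and by an independent Bernoulli variable of mean $p_l$, and use the result as $z'$ on $U_l$. Set the remaining coordinates to zero.

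At $z'$, every $t_{h,\beta}$ occurring in $P$ has the value $|\langle h,y\rangle-\beta|^q$. Since $P$ is affine and valid, $\widetilde{\mathbf E}P=\mathbf EP(z')\ge0$.

*Scaling.* The random vectors above do not depend on $L$, so we may multiply them all by any $\alpha>0$. Before scaling, every coordinate of $z(\xi)$ and of $z'$ is at most $C_{q,D}n^{5}$ in absolute value. This gives the claim for boxed systems. ∎

### 4.2 Cuts as polynomial constraints

We now take $B=36D^2$, and write $d(\cdot,\cdot)$ for Hamming distance.

**Lemma 4.5.** *There is $\psi:Z\setminus\{o\}\to\mathbb R$ with $\sum|\psi|\le2$ such that $f(o)=\sum_{\xi\ne o}\psi(\xi)f(\xi)$ whenever $\deg f\le3D$. Moreover, if $\deg g\le D$ and $Y\subseteq Z$ has at most $D+1$ points, then $\|g\|_Z\le C_D\max_{Z\setminus Y}|g|$.*

*Proof.* Suppose that $|f|\le1$ on $Z\setminus\{o\}$. The average of $f$ over the points of $Z$ at distance $2r$ from $o$ is a polynomial $p(r)$ of degree at most $3D$, and $|p(r)|\le1$ for $r=1,\dots,B$.

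Let $H=\max_{[0,B]}|p|$. Markov's polynomial inequality gives $|p'|\le2(3D)^2H/B=H/2$ on $[0,B]$. Hence $H\le1+H/2$, and so $|f(o)|\le2$. Duality gives $\psi$.

For the second claim, suppose that $g$ vanishes on $Z\setminus Y$, and let $o'\in Y$. Multiply $g$ by at most $D$ literals that equal $1$ at $o'$ and whose product vanishes on the rest of $Y$. The first claim, with base point $o'$, gives $g(o')=0$. So $g$ vanishes on $Z$. The bound follows from equivalence of norms, as there are finitely many $Y$. ∎

**Theorem 4.2 (formal version of Theorem 1.3, lower bound).** *Suppose that $n\ge s+CD^2m$ and $m+s\log n\le c_qs^{2/q}$. With high probability, $\mathcal P'$ has a strong gap at $\alpha1_S$ for every $\alpha>0$ and every grid $L$. For $\alpha$ below a positive threshold independent of $L$, this remains true after adding one-coordinate constraints valid on $[-1,1]$.*

*Proof.* With high probability there are disjoint regular blocks $U_1,\dots,U_{2B}$ and, by Hoeffding's inequality,

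$$\max_i|\langle a_i,A1_S\rangle|\le\omega:=1+C\sqrt{s\log n/m}.$$

Choose $H$ so large that each polytope $\{u\in[-1,1]^{U_l}:A_{U_l}u=A1_S/H\}$ is nonempty, and let $u_l$ be a vertex of it. At least $N-m$ coordinates of $u_l$ are $\pm1$.

For small $\theta$, put $\alpha=\theta/H$ and $y=\alpha A1_S$. Use (3.2) with $z^0=0$ and $w_l=\theta u_l$, so that

$$z(\xi)=\sum_l(\xi_l-o_l)u_l\in[-1,1]^n .$$

We will verify (1.1) for all real shifts $b\in\mathbb R^n$. Other amplitudes then follow by scaling. Set

$$\Delta=(\alpha\omega)^q,\qquad\kappa=\frac N{16}(2\sqrt m)^{-q}.$$

Below, asymptotic notation refers to $\theta\to0$. Its constants may depend on $A$, $q$ and $D$, but not on the shifts or on the polynomial $g$. In particular, $\Delta=\Theta(\theta^q)$.

*Step 1: a cut is nearly tight at no more than one point of $Z$.* Let $P(\xi)$ be the right side of (1.1) minus the left side, after substitution, and let $Q=P+\Delta$. We claim that

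$$Q(\xi)\ge0\quad\text{and}\quad Q(\xi)+Q(\xi')\ge\kappa\,d(\xi,\xi')\qquad(\xi,\xi'\in Z).\tag{4.1}$$

If $r_1$ has the largest absolute value among reals $r_1,r_2,\dots$, then concavity gives

$$\Big|\sum_jr_j\Big|^q\le|r_1|^q+q\sum_{j>1}|r_j|^q.\tag{4.2}$$

On $Z$ we have $Az(\xi)=0$, and therefore $v(i)=-\langle a_i,Ab\rangle-\sum_{j\ne i}\langle a_i,a_j\rangle v(j)$. Also, $|\langle a_i,Ab\rangle|^q\le|\langle a_i,y-Ab\rangle|^q+\Delta$. By (4.2) and $q\le1/2$, there is an index $j(\xi)$ with

$$Q(\xi)\ge\frac12\sum_{j\notin\{i,\,j(\xi)\}}|\langle a_i,a_j\rangle|^q\,|z(\xi)_j-b(j)|^q .$$

Add these bounds for $\xi$ and $\xi'$, and apply the triangle inequality in each coordinate. Every block on which $\xi$ and $\xi'$ differ has at least $N/6-m-3\ge N/8$ columns that are heavy for $a_i$, have $|u_l(j)|=1$, and occur in both sums. This proves (4.1).

Distinct points of $Z$ have distance at least $2$. So $Q\ge\kappa$ on $Z$, apart from at most one exceptional point. The function $Q$ is affine and varies by at most $n$ on the cube. Hence $\|Q\|_\infty\ge\kappa$, and $Q\ge\|Q\|_\infty/(1+n/\kappa)$ at every non-exceptional point of $Z$.

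*Step 2: the distribution.* Let $\gamma=4\Delta/\kappa$. Define

$$\pi(\xi)=\gamma\,\frac{|\psi(\xi)|+1/|Z|}{d(\xi,o)}\qquad(\xi\ne o),$$

and give the remaining mass to $o$. Then $\mathbf E_\pi d(\xi,o)\le3\gamma$. By Lemma 3.1(b),

$$\widetilde{\mathbf E}\|z\|_q^q\le3\gamma N+O(\theta)=192\,\alpha^q(2\omega\sqrt m)^q+O(\theta).$$

Since $\omega^2m\le C(m+s\log n)$, this is at most $\alpha^qs/4$ when $c_q$ and $\theta$ are small.

*Step 3: positivity.* Basic inequalities become squares. It therefore suffices to check the hypothesis of Lemma 3.1(c) for every product of cuts $F=\prod_{r=1}^e(Q_r-\Delta)$ with $0\le e\le D$. We may assume $\|g\|_Z=1$. Put

$$F_0=\prod_rQ_r,\qquad\Phi=\prod_r\|Q_r\|_\infty,\qquad\Psi=\sum_{\xi\ne o}\pi(\xi)F_0(\xi)g(\xi)^2 .$$

Since each $\|Q_r\|_\infty\ge\kappa$, we have $\|F-F_0\|_\infty=O(\Delta\Phi)$. Thus

$$\mathbf E_\pi[Fg^2]\ge\pi(o)F(o)g(o)^2+\Psi-O(\Delta^2\Phi).\tag{4.3}$$

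Let $Y$ consist of $o$ and the exceptional points of the $Q_r$. On $Z\setminus Y$ we have $F_0=\Omega(\Phi)$ and $\pi=\Omega(\Delta)$. Lemma 4.5 then gives $\Psi=\Omega(\Delta\Phi)$.

Suppose that $F(o)<0$. After reordering, $0\le Q_1(o)<\Delta$. With $F_1=\prod_{r\ge2}Q_r$, we get

$$F(o)\ge-\Delta F_1(o)-O(\Delta^2\Phi).$$

By (4.1), $Q_1(\xi)\ge\kappa\,d(\xi,o)/2$ on $Z\setminus\{o\}$ once $\Delta\le\kappa$. The polynomial $F_1g^2$ is nonnegative on $Z$ and has degree at most $3D$. So Lemma 4.5 gives

$$\Psi\ge\frac{\gamma\kappa}2\sum_{\xi\ne o}|\psi(\xi)|F_1(\xi)g(\xi)^2\ge2\Delta F_1(o)g(o)^2 .$$

Whatever the sign of $F(o)$, (4.3) now yields

$$\mathbf E_\pi[Fg^2]\ge\Psi/2-O(\Delta^2\Phi)=\Omega(\theta^q\Phi).$$

For small $\theta$, this exceeds $K\theta\|F\|_\infty=O(\theta\Phi)$, as required. ∎

## 5 A Lower Bound for Arbitrary Matrices

In this section, $A$ is any real matrix with $n\ge12Dm$. We assume that it has the $(\rho,\tau,s)$-PRNSP at degree $D$ with respect to a system of width one, where $0<\rho<1$.

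Choose $J\subseteq[n]$ to maximize $|J|-6D\operatorname{rank}A_J$. Then $|J|\ge n-6Dm\ge n/2$, and

$$|J\setminus I|\ge6D(\operatorname{rank}A_J-\operatorname{rank}A_I)\qquad\text{for all }I\subseteq J.$$

By Edmonds' base packing theorem [9], this condition means that the columns of $A_J$ contain $6D$ disjoint bases of their span.

Let $\mathcal C\subseteq\mathbb R^J$ be the row space of $A_J$. Call $\lambda\in\mathbb R_{\ge0}^J$ *balanced* if

$$|c(i)|^q\lambda_i\le\sum_{j\ne i}|c(j)|^q\lambda_j\qquad\text{for all }c\in\mathcal C,\ i\in J.$$

**Lemma 5.1.** *If $\lambda$ is balanced, then $\lambda(S)\le\rho\,\lambda(J\setminus S)$ for every $S\subseteq J$ with $|S|\le s$.*

*Proof.* Set the coordinates outside $J$ to zero, and set $t_{h,\beta}=|\beta|^q$. Each cut is then an affine function of the vector $(t_{j,b})_{j\in J,\,b\in L}$. Let $\phi(z)=(|z(j)-b|^q)_{j,b}$, and let $\mathcal K$ be the convex hull of $\phi(\mathbb R^J)$.

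Apply Lemma 3.2 with $y=0$, with any $z^0\in\mathbb R^J$, and with the $w_l$ supported on the disjoint bases. The resulting vector $(\widetilde{\mathbf E}t_{j,b})$ lies in $\mathcal K$ and tends to $\phi(z^0)$ as $\theta\to0$. Mixtures of these pseudoexpectations therefore realize a dense convex subset of $\mathcal K$. Such a subset contains the relative interior of $\mathcal K$.

Let $\phi^*$ be the mean of $\phi$ under the standard Gaussian measure on $\ker A_J$. It satisfies all cuts, by validity. Every column is avoided by some basis, so every coordinate of this Gaussian is nondegenerate. Hence $\phi^*$ is also the mean of $\phi$ under a product measure of full support. An affine function that is nonnegative on $\mathcal K$ and zero at $\phi^*$ must then vanish on $\mathcal K$. So $\phi^*$ lies in the relative interior.

The vector $\phi^\lambda=(|b|^q+\lambda_j)_{j,b}$ lies in the closure of $\mathcal K$. To see this, let $z(j)$ equal $M$ with probability $\lambda_j/M^q$ and $0$ otherwise, and let $M\to\infty$.

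We claim that $\phi^\lambda$ satisfies every cut $P$. Let the test vectors of $P$ be multiples of $h$, and put $c=A_J^\top h$. Let $\kappa_j$ be the sum over $b$ of the coefficients of $t_{j,b}$ in $P$. Then

$$P(\phi^\lambda)=P(\phi(0))+\sum_j\kappa_j\lambda_j,\qquad P(\phi(0))\ge0 .$$

For $u\perp c$, validity at $Mu$ with $M\to\infty$ gives $\sum_j\kappa_j|u(j)|^q\ge0$. If all $\kappa_j\ge0$, the claim is clear. If $\kappa_i<0$, then $c(i)\ne0$, since otherwise we could take $u=e_i$. Taking $u=c(i)e_j-c(j)e_i$ gives $\kappa_j\ge|\kappa_i|\,|c(j)/c(i)|^q$ for all $j\ne i$. Since $\lambda$ is balanced, $\sum_j\kappa_j\lambda_j\ge0$, which proves the claim.

For $0<\gamma<1$, the point $(1-\gamma)\phi^\lambda+\gamma\phi^*$ satisfies the cuts and lies in the relative interior of $\mathcal K$. It therefore comes from a pseudoexpectation satisfying the system and $Az=0$. Apply the PRNSP with $v=z$, and let $\gamma\to0$. ∎

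For $u\in\ker A_J$, the vector $(|u(j)|^q)_j$ is balanced. So Lemma 5.1 shows that any $s$ or fewer columns of $A_J$ are independent. Since $|J|>m$, this gives $m\ge s$, and hence $n\ge48s$.

**Lemma 5.2.** *Let $S\subseteq J$ have size $s$, let $\mu\in\mathbb R_{\ge0}^{J\setminus S}$, and let $\gamma>0$. There are $c_i\in\mathcal C$, $i\in S$, with $(c_i)_S=e_i$ and*

$$\sum_{i\in S}\sum_{j\in J\setminus S}\mu_j|c_i(j)|^q\le\rho\,\mu(J\setminus S)+\gamma .$$

*Proof.* For $u\in\mathbb R^J$, define

$$\nu(u)=\inf\Big\{\sum_{j\in J\setminus S}\mu_j|u(j)-c(j)|^q\ :\ c\in\mathcal C,\ c_S=u_S\Big\}.$$

This is finite because the columns in $S$ are independent. The function $\nu$ is subadditive, satisfies $\nu(tu)=|t|^q\nu(u)$, and vanishes on $\mathcal C$. Hence $\lambda_j=\nu(e_j)$ is balanced. Also $\lambda_j\le\mu_j$ for $j\notin S$. Lemma 5.1 gives $\sum_{i\in S}\nu(e_i)\le\rho\,\mu(J\setminus S)$. Take near-minimizers in the definition of each $\nu(e_i)$. ∎

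**Theorem 5.1 (formal version of Theorem 1.4, lower bound).** *Let $0<\rho<1$ and $n\ge12Dm$. Suppose that $A\in\mathbb R^{m\times n}$ has the $(\rho,\tau,s)$-PRNSP at degree $D$ with respect to a system of width one. Then, for an absolute constant $c$,*

$$m\ge\frac{c\,s\log(n/s)}{\log(2/(1-\rho))}.$$

*Proof.* By [11, Lemma 2.3], there is a family $\mathcal F$ of $M\ge(n/8s)^{s/2}$ subsets of $J$ of size $s$, with pairwise intersections smaller than $s/2$.

Fix $S\in\mathcal F$ and weights $\omega_{S'}\ge0$ on the other members. Apply Lemma 5.2 with $\mu_j=\sum_{S'\ni j}\omega_{S'}$. The triangle inequality gives

$$\sum_{i\in S}\sum_{S'}\omega_{S'}|\langle c_i,1_{S'}\rangle|^q\le\sum_{S'}\omega_{S'}\big(|S\cap S'|+\rho|S'\setminus S|\big)+\gamma\le\frac{1+\rho}2\,s\sum_{S'}\omega_{S'}+\gamma .$$

Take $\gamma$ small, choose the best $i$, and write $c_i=A_J^\top h$. We obtain a linear form $\ell=\langle h,\cdot\rangle$ on $\mathbb R^m$ with

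$$\ell(A1_S)=1,\qquad\sum_{S'}\omega_{S'}|\ell(A1_{S'})|^q\le\frac{2+\rho}3\sum_{S'}\omega_{S'} .$$

Start with all weights equal to $1$. Choose such an $\ell$, multiply each $\omega_{S'}$ by $|\ell(A1_{S'})|^q$, and repeat for $r=\lceil3\ln M/(1-\rho)\rceil$ rounds. The product $f_S$ of the chosen forms satisfies

$$f_S(A1_S)=1,\qquad\sum_{S'\ne S}|f_S(A1_{S'})|^q<1 .$$

As $q\le1$, the matrix $(f_S(A1_{S'}))_{S,S'\in\mathcal F}$ is strictly diagonally dominant. So the $f_S$ are linearly independent polynomials of degree $r$ in $m$ variables, and

$$M\le\binom{m+r}m\le\big(e(1+r/m)\big)^m .$$

With $u=(\ln M)/m$, this gives $u\le1+\ln\big(2+3u/(1-\rho)\big)$. Hence $u=O(\log(2/(1-\rho)))$. Finally, $\ln M=\Omega(s\log(n/s))$ because $n\ge48s$. ∎

## 6 Imposing the PRNSP with Fewer Measurements

The results of this section hold at every degree $D\ge2/q$. By the rounding analysis in [20, Section 3], each of them gives stable recovery. We fix a pseudoexpectation satisfying the system in question and a vector $v=z-b$. We write

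$$\lambda_j=\widetilde{\mathbf E}|v(j)|^q,\qquad\varepsilon=\big(\widetilde{\mathbf E}\|Av\|_2^2\big)^{q/2}.$$

**Theorem 6.1 (formal version of Theorem 1.3, upper bound).** *If $m\ge C_qs^{2/q-1}(s+\log n)$, then with high probability a Rademacher matrix has the $(1/2,2s,s)$-PRNSP with respect to $\mathcal P'$.*

*Proof.* Let $U$ be a set of $2s$ columns, and let $Y$ be a symmetric matrix with zero diagonal and $\|Y\|_F=1$. The Hanson–Wright inequality [22, Theorem 6.2.1] gives

$$\Pr\big[|\langle Y,A_U^\top A_U\rangle|>t\big]\le2e^{-cmt^2}\qquad(0<t\le1).$$

Take a union bound over a $1/2$-net of size $e^{O(s^2)}$ and over all $U$. With high probability,

$$\|A_U^\top A_U-I\|_F^2\le C(s^2+s\log n)/m\qquad\text{for all }|U|\le2s.$$

Let $G_{ij}=|\langle a_i,a_j\rangle|^q$ for $i\ne j$, and let $G_{ii}=0$. By Hölder's inequality, every submatrix of $G$ with at most $s$ rows and $s$ columns has Frobenius norm at most

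$$s^{1-q}\big(C(s^2+s\log n)/m\big)^{q/2}\le1/4 .$$

By (1.1) and (2.1), $\lambda\le\varepsilon\mathbf 1+G\lambda$ entrywise. Split $[n]$ into blocks $T_0,T_1,\dots$ of size $s$, in decreasing order of $\lambda_j$. Since $\|\lambda_{T_l}\|_2\le\lambda(T_{l-1})/\sqrt s$ for $l\ge1$,

$$\|\lambda_{T_0}\|_2\le\sqrt s\,\varepsilon+\tfrac14\big(\|\lambda_{T_0}\|_2+\lambda([n])/\sqrt s\big).$$

Thus $\lambda(S)\le\lambda(T_0)\le\frac43s\varepsilon+\frac13\lambda([n])$ whenever $|S|\le s$. This rearranges to $\lambda(S)\le\frac12\lambda(\overline S)+2s\varepsilon$. ∎

When $\log n\le s$, we have $s\log n\le s^2=o(s^{2/q})$. So Theorems 4.2 and 6.1 together give Theorem 1.3.

**Theorem 6.2 (formal version of Theorem 1.2, upper bound).** *Let $1\le r\le s$ be an integer and let $m\ge C_q\,r(s/r)^{2/q}\log n$. With high probability, a Rademacher matrix has the $(1/2,O(sm),s)$-PRNSP with respect to a system of width $k=O(r\log n)$. Its cuts can be separated in time $(nm/\delta)^{O(k)}$.*

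*Proof.* Let $A'$ consist of the first $k'=\lceil Cr\log n\rceil$ rows of $A$, rescaled to have unit columns. With high probability, the restricted isometry constants of order $2r$ are at most $1/2$ for $A'$ and at most $\gamma=C\sqrt{r\log n/m}\le1/3$ for $A$ [12, Theorem 9.2].

For an actual vector $v$, form blocks $T_0,T_1,\dots$ of size $r$ in decreasing order of magnitude. Then

$$\sum_{l\ge1}\|v_{T_l}\|_2\le\omega:=r^{1/2-1/q}\|v\|_q .$$

If a matrix $\Phi$ has restricted isometry constant $\gamma'$ of order $2r$, and $|I|\le r$, then expanding $v$ over the blocks gives

$$\|v_I\|_2\le\|\Phi_I^\top\Phi v\|_2+\gamma'(\|v_{T_0}\|_2+\omega).$$

With $\Phi=A'$ and $I=T_0$, we get $\|v_{T_0}\|_2\le3\|A'v\|_2+\omega$. Substitute this into the bound for $\Phi=A$, and use $\|v_I\|_q^q\le r^{1-q/2}\|v_I\|_2^q$. The result is

$$\|v_I\|_q^q\le(2\gamma)^q\|v\|_q^q+r\big(\|A_I^\top Av\|_q^q+\|A'v\|_q^q\big).\tag{6.1}$$

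For $v=z-b$, this is a valid cut of width at most $r+k'$. Impose it for all $|I|\le r$ and all $b\in L^n$.

Cover $S$ by at most $2s/r$ sets $I$, and add the corresponding cuts. The hypothesis on $m$ gives $(2s/r)(2\gamma)^q\le1/3$. By (2.1), $\lambda(S)\le\frac13\lambda([n])+O(sm)\varepsilon$, which gives the PRNSP.

To separate (6.1), enumerate $I$ and run the dynamic program of [20, Lemma 4.3] over the entries of $b$. It now records $r+k'$ partial sums, each of which takes $O(nm/\delta)$ values. ∎

**Theorem 6.3 (formal version of Theorem 1.4, upper bound).** *There is a matrix $A\in\{0,1\}^{m\times n}$ with $m\le Cs\log(n/s)$ that, for every $q$, has the $(1/2,2s,s)$-PRNSP with respect to a system of width one. Its cuts can be separated in time polynomial in $n$ and $1/\delta$.*

*Proof.* Take a bipartite graph with $n$ left vertices of degree $d$ and $O(s\log(n/s))$ right vertices, in which every set $I$ of at most $2s$ left vertices has at least $\frac56d|I|$ neighbors [12, Chapter 13]. By replicating the right vertices, we may assume that $6$ divides $d$. Let $A$ be its adjacency matrix. Whenever $A_{ri}=1$, impose the cuts

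$$|v(i)|^q\le|(Av)(r)|^q+\sum_{j\ne i:\,A_{rj}=1}|v(j)|^q\qquad(v=z-b,\ b\in L^n).\tag{6.2}$$

They are separated by the same dynamic program, with one partial sum.

Fix a nonempty $S$ with $|S|\le s$. Let $S'$ be the set of $j\notin S$ that share more than $d/3$ neighbors with $S$. Then $|S'|<|S|$. Otherwise, $S$ together with $|S|$ members of $S'$ would have fewer than $\frac53d|S|$ neighbors, contradicting expansion.

By Hall's theorem, we can assign to each $j\in S\cup S'$ a set $R_j$ of $5d/6$ of its neighbors, with these sets disjoint. Sum (6.2) over $i\in S$ and $r\in R_i$. On the right side, each $j\in S\cup S'$ occurs at most $d/6$ times, and every other $j$ at most $d/3$ times. By (2.1),

$$\tfrac56d\,\lambda(S)\le\tfrac56ds\,\varepsilon+\tfrac16d\,\lambda(S)+\tfrac13d\,\lambda(\overline S).$$

Hence $\lambda(S)\le\frac12\lambda(\overline S)+\frac54s\varepsilon$. ∎
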